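# The Memory Cost of Window Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Window search asks for an approximate nearest neighbor among the points whose numeric label lies in a query interval. The window search tree of Engels et al. solves it with any unfiltered index, but multiplies the memory of that index by $\log N$, or by $\log N/\log\log N$ if polylogarithmically many calls are allowed. We ask how much of this overhead is necessary. We turn any linear-size $c$-approximate index into a $(c(c+2)+\varepsilon)$-approximate window index with overhead $O(\log\log N)$ and polylogarithmically many calls. This holds in every metric space, for all labels and aspect ratios. We also prove lower bounds for adaptive, randomized black-box reductions. With an exact index, the optimal overhead is $\Theta(\log N/\log\log N)$ for approximation factors below $3$, and $\Theta(\log\log N)$ for factors strictly between $3$ and $5$.

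## 1 Introduction

Approximate nearest neighbor search (ANNS) is often combined with a filter on a timestamp or a price. Engels et al. (2024) call this *window search* and give a modular solution, the $\beta$-window search tree ($\beta$-WST). It sorts the $N$ points by label, builds a $\beta$-ary tree over them, and places an ANNS index at every node. Every point is therefore indexed about $\log_\beta N$ times. In their experiments, the binary tree needs three to eight times the memory of one index.

The tree chooses what to index from the labels alone. We ask: **if the indexed subsets may also depend on the geometry, how much memory does a window filter have to cost?**

Geometry helps for the following reason. A point needs to appear in a small index only if many nearby points would hide it in a larger one. Once the window is wide enough to contain those nearby points, any of them is nearly as good an answer, so a sparse sample of them suffices. At each distance scale, a point thus needs only one home in the tree.

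Our contributions are as follows.

1. For one distance scale, we give a tree whose indices hold at most $3N$ points in total (Lemma 5.1).
2. For arbitrary data, we reduce the memory overhead from $\log_\beta N$ to $O(1+\log\log_\beta N)$ with $\beta\cdot\mathrm{polylog}\,N$ calls. The approximation factor grows from $c$ to $c(c+2)+\varepsilon$ (Theorem 5.3).
3. We show that with an exact index, no asymptotic saving over the WST is possible below factor $3$. Our doubly logarithmic overhead is necessary for every factor below $5$ (Theorem 5.4).

| Factor $C$ (exact index) | Optimal overhead with $K$ probes | For polylogarithmic $K$ |
|---|---|---|
| $1\le C<3$ | $\Theta(\log_K N)$ | $\Theta(\log N/\log\log N)$ |
| $3<C<5$ | $\Theta(\log\log_K N)$ | $\Theta(\log\log N)$ |
| $C\ge5$ | $O(\log\log_K N)$ | $O(\log\log N)$ |

*Table 1. Results for $\log^7N\le K\le N^{1/1000}$. The upper bound in the first row is the WST.*

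## 2 Related Work

**Window Search.** The closest work is Engels et al. (2024). Both the WST and their Super Postfiltering index have logarithmic overhead. So do the later graph indices iRangeGraph (Xu et al., 2024) and DIGRA (Jiang et al., 2025). Zou et al. (2026) define one graph that serves all windows, and bound its size by $O(\log N)$ times that of its unfiltered counterpart. Shen et al. (2026) save memory in practice by exploiting overlap between the neighbor lists of adjacent WST levels. Zhang et al. (2025) reach linear space with product quantization, without a worst-case approximation factor. In fixed dimension, Bannister et al. (2014) answer time-windowed ANNS queries in $O(N\log N)$ space. We know of no earlier constant-factor black-box reduction that beats the WST trade-off, and of no earlier lower bound on this overhead.

**Techniques.** Storing each point at one node recalls priority search trees (McCreight, 1985). Treating sparse neighborhoods directly and hitting dense ones with a sample is the idea behind stretch-3 distance oracles (Thorup and Zwick, 2005). To remove the aspect ratio, we use the metric Ramsey theorem (Mendel and Naor, 2007), a cluster hierarchy as in Har-Peled et al. (2012), and a telescoping sum as in Fakcharoenphol et al. (2004). Our lower bound handles preprocessing by withholding a random part of the input, a device from lower bounds for function inversion (De et al., 2010).

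## 3 Definitions

Let $D$ be a set of $N$ points in a metric space with distance $d$. We name the points $1,\dots,N$ in label order, so a window $W$ is an interval. Logarithms are binary, $L=\lceil\log N\rceil$, and $N$ is large.

**Definition 3.1** (Approximate Window Search). Given a point $q$ and a nonempty window $W$, *$C$-approximate window search* must return $y\in W$ with $d(q,y)\le C\cdot d(q,W)$.

**Definition 3.2** (Linear-Size Index). A $c$-ANN algorithm $A$ has *density* $\mu\ge1$ if its index on any $m$ points takes at most $\mu m\log(2m)$ bits. The points themselves are stored once, outside all indices, and an index refers to its points by local numbers $1,\dots,m$.

For a graph index, $\mu$ is essentially the degree. A $\beta$-WST is charged $\Theta(\mu N\log N\cdot\log_\beta N)$ bits.

**Definition 3.3** (Black-Box Scheme, Overhead). A *$K$-probe scheme* preprocesses $D$ into a bit string and a family $\mathcal S$ of nonempty subsets of $D$. Its *size* is the length of the string plus $\sum_{S\in\mathcal S}|S|\log(2|S|)$. Its *overhead* is its worst-case size divided by $N\log N$.

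The query algorithm receives $W$ and reads the string and $\mathcal S$ for free. It learns anything else through at most $K$ adaptive probes. A probe chooses a source $w\in D\cup\{q\}$ and does one of two things:

- It evaluates $d(w,y)$ for some $y\in D$.
- It calls the index on some $S\in\mathcal S$, which reports the $K$ points of $S$ nearest to $w$ and their distances, breaking ties by name.

Computation is free. The scheme may be randomized, and must answer each query correctly with probability at least $2/3$.

The model includes tree queries, prefiltering, postfiltering of up to $K$ results, and arbitrary auxiliary tables.

## 4 Window Search Algorithms

### 4.1 The Thin Window Search Tree

Fix a scale $s>0$ and a sequence of points $z_1,\dots,z_n$, with $n\le N$ and repetitions allowed. Cut the positions into consecutive *chunks* of length $L^3$, and build a balanced binary tree over the complete chunks. We identify each node with its set of positions.

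A position $p\in v$ is *crowded* at node $v$ if at least $L^2$ positions $p'\in v$ satisfy $d(z_p,z_{p'})\le s$. It is then crowded at all ancestors of $v$ as well.

**Index Construction.**

1. The *home* of $p$ is the highest node containing $p$ at which it is not crowded, if there is one.
2. The *crowd* of $p$ consists of $L^2$ positions witnessing crowdedness at the lowest node where $p$ is crowded, if there is one.
3. Choose a set $P$ of at most $2n/L$ positions that meets every crowd.
4. At each node $v$, color the positions whose home is $v$ with $L^2$ colors, so that points of equal color are more than $s$ apart.
5. At each node $v$, build an index on the points of $P\cap v$ and one on each color class. Discard repeated points and empty sets.

**Querying the Index.** Let $I$ be an interval made of complete chunks. Its *canonical nodes* are the maximal nodes contained in $I$. Call the sample index of each canonical node. Also call all color indices of the canonical nodes and their ancestors. Return all results as candidates.

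### 4.2 Handling All Scales

There may be too many scales to afford a thin tree for each. We therefore split the data into subproblems with few scales, most of which have few distinct points. An index on few points needs few bits per point. We use the following theorem.

> **Metric Ramsey theorem** (Mendel and Naor, 2007, Theorem 1.1). For $k>1$, every $n$-point metric space has a subset $Y$ of size at least $n^{1-1/k}$ carrying an ultrametric $\tilde d$ with $d\le\tilde d\le128k\,d$.

Fix $2\le\beta\le N$ and $0<\varepsilon\le1/2$. Set $k=2\log_\beta N$, $\alpha=128k$ and $\Gamma=\alpha(c+1)/\varepsilon$. Each application of the theorem removes at least a $1/\beta$ fraction of the remaining points. Repeating it partitions $D$ into $O(\beta L)$ parts. We treat each part $Y$ separately and return the best answer found.

**Index Construction.** For $j\in\mathbb Z$, let $\Pi_j$ be the partition of $Y$ into closed $\tilde d$-balls of radius $\Gamma^j$, called *clusters*. Write $\Pi_j(x)$ for the cluster containing $x$. Its diameter is at most $\Gamma^j$.

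A *frame* is a pair $(j,Q)$, where $Q\in\Pi_{j+2}$ contains at least two clusters of $\Pi_j$. Those clusters are the *cells* of the frame, and each gets a representative point. The *class* of a cell $Q'$ is $\lfloor\log(|Q|/|Q'|)\rfloor$. At most one cell has class $0$, and fewer than $2^{h+1}$ have class $h$.

For each frame and each nonempty class $h\ge1$, list the points of the class-$h$ cells in label order. Replace each point by the representative of its cell. On the resulting sequence, build thin trees at the scales
$$s=(c+1)(1+\varepsilon)^m\,\Gamma^j/\varepsilon,\qquad m=1,\dots,\sigma,\qquad \sigma=\lceil\log_{1+\varepsilon}\Gamma\rceil+1.$$
Finally, build one index on all of $Y$.

**Querying the Index.** To *check* a cluster is to find one of its points in $W$, if any, and evaluate that point's distance to $q$. Skip $Y$ if it misses $W$. Otherwise proceed as follows.

1. Call the index on $Y$, obtaining $p$. If $p\in W$, return $p$.
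2. Let $j_0$ be the least integer such that $\Pi_{j_0}(p)$ meets $W$. Check this cluster.
3. For $j\in\{j_0-2,j_0-1\}$, visit the frame $(j,\Pi_{j+2}(p))$ and check its class-$0$ cell, if any. For each of its sequences:
   - Query every thin tree on the complete chunks whose original points all lie in $W$. Check the cells of the candidates.
   - Check all cells occurring in the $O(1)$ other chunks whose label range meets $W$.
4. Return the closest point found by a check.

## 5 Theoretical Analysis

All proofs are in Appendix A. The parameters $c$ and $\varepsilon$ are constants.

### 5.1 Analysis of Thin Trees

**Lemma 5.1.** *The thin tree exists. It has $O(n/L)$ indices holding at most $3n$ points in total, and a query makes $O(L^3)$ calls. If $p\in I$ and $(c+1)\,d(q,z_p)\le s$, then some candidate equals $z_{p'}$ for a position $p'\in I$ with*
$$d(q,z_{p'})\le c\,\big(d(q,z_p)+s\big).$$

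Engels et al. measure *cost* by the total number of indexed points. In that measure, the lemma replaces $\log N$ by $\log\Delta$, where $\Delta$ is the aspect ratio of $D$.

**Corollary 5.2.** *Any $c$-ANN algorithm yields $(1+\varepsilon)c(c+2)$-approximate window search with cost $O(N\log(2\Delta))$, using $O(L^3\log(2\Delta))$ calls and distance evaluations per query.*

For memory measured in bits, we need no assumption on the data.

**Theorem 5.3.** *Let $A$ be a $c$-ANN algorithm of density $\mu$. The structure of Section 4.2 solves $(1+\varepsilon)^3c(c+2)$-approximate window search using*
$$O\big(\mu N\log N\cdot(1+\log\log_\beta N)\big)\text{ bits.}$$
*A query makes $O(\beta\log^6N)$ calls and distance evaluations, and takes $O(\beta\log^7N)$ further time.*

With $\beta=2$ and constant $\mu$, this is $O(N\log\log N)$ words.

### 5.2 Lower Bounds

**Theorem 5.4.** *Let $N$ be a large power of two and $\log N\le K\le N^{1/1000}$. Every $K$-probe scheme for $C$-approximate window search in $\ell_\infty^N$ has overhead*

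*(a) $\Omega(\log\log_KN)$ if $C<5$;*

*(b) $\Omega(\log_KN)$ if $C<3$.*

The proof plants queries at $t$ different window sizes. Each has a secret answer and many equally close *blockers* outside its window. There are too many secrets to store, so the indices must reveal them. To do so, an index must be dense in the window yet sparse enough around it to avoid the blockers. We show that indexed points cannot serve many window sizes at once, even as stand-ins for their neighbors. Part (b) uses one distance scale for all window sizes. Lemma 5.1 rules that out for factors above $3$, so part (a) gives each window size its own scale.

**Corollary 5.5.** *For fixed $C$, $N$ a large power of two and $\log^7N\le K\le N^{1/1000}$, the optimal overhead of a $K$-probe scheme is as in Table 1.*

## 6 Conclusion

The WST has optimal overhead among general black-box reductions with factor below $3$. Just above $3$, the optimal overhead is exponentially smaller, but still unbounded.

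We do not determine the overhead at exactly $C=3$, and we prove no lower bound for $C\ge5$. We also do not know whether $c(c+2)$ is the right threshold for $c>1$. The lower bounds do not cover methods that open the index or exploit Euclidean structure. Our results are asymptotic: we have not optimized the number of calls or run experiments.

## References

- Bannister, Devanny, Goodrich, Simons, Trott. Windows into geometric events. arXiv:1409.5452, 2014.
- Chazelle. A functional approach to data structures and its use in multidimensional searching. *SIAM J. Comput.*, 1988.
- De, Trevisan, Tulsiani. Time space tradeoffs for attacks against one-way functions and PRGs. *CRYPTO*, 2010.
- Engels, Landrum, Yu, Dhulipala, Shun. Approximate nearest neighbor search with window filters. *ICML*, 2024. arXiv:2402.00943.
- Fakcharoenphol, Rao, Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 2004.
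- Har-Peled, Indyk, Motwani. Approximate nearest neighbor: towards removing the curse of dimensionality. *Theory of Computing*, 2012.
- Jiang et al. DIGRA: a dynamic graph indexing for approximate nearest neighbor search with range filter. *Proc. ACM Manag. Data*, 2025.
- McCreight. Priority search trees. *SIAM J. Comput.*, 1985.
- Mendel, Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 2007. arXiv:cs/0511084.
- Shen, Wan, Su, Gu, Sun. ANNLib: a development framework for efficient approximate nearest neighbor search. arXiv:2607.17582, 2026.
- Thorup, Zwick. Approximate distance oracles. *J. ACM*, 2005.
- Xu et al. iRangeGraph: improvising range-dedicated graphs for range-filtering nearest neighbor search. *Proc. ACM Manag. Data*, 2024.
- Zhang et al. Efficient dynamic indexing for range filtered approximate nearest neighbor search. *Proc. ACM Manag. Data*, 2025.
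- Zou, Yin, Li, Qin, Dai, Wang. RNSG: a range-aware graph index for efficient range-filtered approximate nearest neighbor search. arXiv:2603.12913, 2026.

## Appendix A: Proofs

### A.1 Proof of Lemma 5.1

**Existence and size.** Sample each position with probability $1/L$. Some crowd is missed with probability at most $Ne^{-L}<1/2$. The sample exceeds $2n/L$ positions with probability at most $1/2$. Hence $P$ exists. A position with home $v$ is within $s$ of fewer than $L^2$ positions of $v$, so greedy coloring succeeds.

The color classes hold at most $n$ points. The tree has at most $L$ levels, so the sample indices hold at most $2n$. There are at most $2n/L^3$ nodes, each with at most $L^2+1$ indices. A query visits $O(L)$ nodes.

**Correctness.** Let $v$ be the canonical node containing $p$.

If $p$ is crowded at $v$, its crowd lies in $v$. Thus $P\cap v$ has a point within $d(q,z_p)+s$ of $q$, and the sample index of $v$ returns the required candidate.

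Otherwise, the home of $p$ is $v$ or an ancestor of $v$, so the color class of $p$ is called. The result $z$ satisfies $d(q,z)\le c\,d(q,z_p)$. Hence $d(z,z_p)\le(c+1)d(q,z_p)\le s$, and the coloring forces $z=z_p$. ∎

### A.2 Proof of Corollary 5.2

Let $d_{\min}$ and $d_{\max}$ be the extreme distances between distinct points of $D$. Build one index on $D$. Build thin trees on $D$ at the scales $d_{\min}(1+\varepsilon)^m$, $m\ge0$, up to the first that reaches $d_{\max}$. A query uses all of these, scans the $O(L^3)$ points of $W$ outside its complete chunks, and tries one arbitrary point of $W$. It returns the best candidate in $W$.

Let $x$ be the nearest point in $W$ and $r=d(q,x)$. If $(c+1)r<d_{\min}$, the global index returns $x$. If $(c+1)r>d_{\max}$, every point is within $(c+2)r$ of $q$. Otherwise some scale lies in $[(c+1)r,(1+\varepsilon)(c+1)r]$, and either $x$ is scanned or Lemma 5.1 applies. ∎

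### A.3 Proof of Theorem 5.3

**Correctness.** Fix a part $Y$, let $x$ be the nearest point of $Y\cap W$, and put $r=d(q,x)$. Then $d(q,p)\le cr$, which settles the case $p\in W$.

Otherwise $r>0$ and $j_0$ is finite. Both pairs in step 3 are frames, because $\Pi_{j_0}(p)$ is not a single cluster of $\Pi_{j_0-1}$. Choose $j$ with $\Gamma^j\le\varepsilon r<\Gamma^{j+1}$. Then
$$\tilde d(p,x)\le\alpha(c+1)r=\Gamma\varepsilon r<\Gamma^{j+2},$$
so $x\in\Pi_{j+2}(p)$ and $j_0\le j+2$. If $j_0\le j$, step 2 finds a point within $(c+\varepsilon)r$ of $q$.

If $j_0>j$, step 3 visits $(j,\Pi_{j+2}(p))$, whose cells have diameter at most $\varepsilon r$. If the cell of $x$ is checked directly, we find a point within $(1+\varepsilon)r$. Otherwise, the position of $x$ belongs to an interval on which the thin trees are queried. Its representative is within $(1+\varepsilon)r$ of $q$, and some scale satisfies
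$$(c+1)(1+\varepsilon)r\le s\le(c+1)(1+\varepsilon)^2r.$$
Lemma 5.1 gives a representative within $(1+\varepsilon)^2c(c+2)r$ of $q$ whose cell meets $W$. Checking that cell adds at most $\varepsilon r$ to the distance.

**Running time.** The distinct clusters form a tree with $O(|Y|)$ nodes, and each is an interval in leaf order. A check therefore asks for one point in a rectangle, with coordinates (leaf position, label rank). This takes $O(L)$ time with $O(|Y|)$ words (Chazelle, 1988).

Binary search over the ancestors of $p$, using a linear-space level-ancestor structure, finds $\Pi_{j_0}(p)$ in $O(L^2)$ time. Since $j_0$ is the first level at which this set is a cluster, the set determines both frames. It stores pointers to them.

There are $O(\beta L)$ parts, two frames per part, $O(L)$ classes per frame, $\sigma=O(L)$ scales per class and $O(L^3)$ candidates per scale. This gives the stated bounds.

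**Memory.** A frame with $m\ge2$ cells has $m\le2(m-1)$. So the number of cells over all frames of $Y$ is at most
$$2\sum_j\big(|\Pi_j|-|\Pi_{j+2}|\big)\le4|Y|.$$
The number of sequences is no larger. The cell tables and a constant number of words per thin tree thus take $O(\sigma|Y|L)$ bits.

Consider a class-$h$ sequence of length $n$. Its cells can be numbered with $h+1$ bits, so we store it in $O(hn)$ bits. The label ranges of its complete chunks take $O(n)$ bits. Each of its indices holds fewer than $2^{h+1}$ distinct points. An index and its list of cell numbers therefore take $O(\mu h)$ bits per point. By Lemma 5.1, each thin tree takes $O(\mu hn)$ bits, including its $O(n/L)$ pointers.

Summing over all sequences of $Y$ gives
$$\sum hn\le\sum_{x\in Y}\sum_j\log\frac{|\Pi_{j+2}(x)|}{|\Pi_j(x)|}=2|Y|\log|Y|.$$
The total for $Y$ is $O(\mu\sigma|Y|L)$ bits, and $\sigma=O(1+\log\log_\beta N)$. ∎

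### A.4 Proof of Theorem 5.4

We may assume the size is at most $NL^2$, since otherwise both claims hold. Then $|\mathcal S|\le NL^2$, and the preprocessing output $Z$ (the string together with $\mathcal S$) has entropy $O(NL^3)$.

We use one standard fact twice. Suppose $\xi_1,\dots,\xi_M$ are independent given some side information $\Omega$, and $u$ is an independent uniform index. Then $\sum_vI(\xi_v;Z\mid\Omega)\le H(Z)$, so Pinsker's inequality gives:

> **(Resampling)** Replace $\xi_u$ by a fresh sample from its law given $\Omega$, keeping $Z$ unchanged. The law of $(\Omega,u,Z,\xi_u)$ changes by $O(\sqrt{H(Z)/M})$ in total variation.

#### The instances

Let $b_1$ be the power of two in $[K^4,2K^4)$. Put $b_{i+1}=b_i^{200}$ in part (a), and $b_{i+1}=b_i$ in part (b). Let $t$ be maximal with $\prod_{i\le t}b_i^{17}\le N^{1/10}$. Then $1\le t\le L$. Moreover, $t=\Omega(\log\log_KN)$ in (a) and $t=\Omega(\log_KN)$ in (b). We will show that the size is at least $tNL/12$.

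The only level-$0$ window is $D$. Each level-$(i-1)$ window, also called a level-$i$ *block*, splits into $b_i^{17}$ equal intervals, the level-$i$ windows. Every window has at least $N^{0.9}$ points.

At each level $1\le i\le t$, draw $b_i^2N$ independent *gadgets*. A gadget consists of:

- a uniform level-$i$ window $W$, lying in a block $B$;
- a uniform set $J\subset B$ of $b_i^4$ *blockers*;
- a uniform set $G\subset W$ of $b_i^2$ *decoys*;
- a uniform *secret* $X\in G$.

Put $E=J\cup\{X\}$. When the level $i$ is fixed, we drop it from $b_i$ and from the quantities $r_i,\rho_i$ defined next.

**Part (a).** Let $r_i=2^i$. For every gadget of each level $j<i$, place a clique of edges of length $r_j$ on $J\cup G$. Let $\rho_i$ be the resulting shortest-path distance, which may be infinite. It does not depend on any secret.

Now add a clique of edges of length $2r_i$ on the set $E$ of every level-$i$ gadget. Let $\delta_i$ be the new shortest-path distance, truncated at $4r_i$. The metric on $D$ is $d=\max_i\delta_i$.

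A level-$i$ gadget defines a query with window $W$ and distances $d(q,y)=\max\{g(y),\Phi(y)\}$, where
$$g(y)=\min\big\{r+\rho(E,y),\ \max\{3r,\ 5r-\rho(W,y)\}\big\},\qquad \Phi(y)=\max_{j>i}\delta_j(x_0,y).$$
Here $x_0=\min J$, and $\Phi=0$ if $i=t$. For $j>i$ we have $\delta_j\le\rho_j$, and $\rho_j$ includes the clique on $J\cup G$. Hence
$$\Phi(y)\le r+\rho(J\cup G,y).\tag{1}$$

**Part (b).** Let $r_i=1$, and let $\rho_i(x,y)=\infty$ for $x\ne y$. Distinct data points are at distance $2$. A gadget's query has window $W$, and is at distance $1$ from the points of $E$ and $3$ from all others.

In both parts, $\rho_i\le\rho_j$ and $r_j\le r_i$ whenever $j\le i$.

To *erase* a secret is to replace its $E$ by $J$ in these formulas, leaving $Z$ unchanged. The formulas define answers to all probes, whether or not they describe a metric. They thus define a run of the query algorithm, which we stop after $K$ probes. All $o(1)$ terms below are uniform in $i$.

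#### Four properties

**(P1)** *With probability $1-o(1)$, for all $i$, every $\rho_i$-ball of radius $8r_i$ has at most $b_i$ points.*

This is trivial in (b) and for $i=1$. In (a), a point lies in at most $2b_j^6$ level-$j$ cliques in expectation. By Chernoff bounds, with probability $1-o(1)$ every point has at most $b_j^{11}$ level-$j$ neighbors, for all $j$.

Consider paths from a fixed point of length at most $8r_i=16r_{i-1}$. Their edge lengths are positive integers, so there are at most $2^{16r_{i-1}}\le b_{i-1}^{16}$ possible sequences of edge levels. Since $b_j\le b_{i-1}^{r_j/r_{i-1}}$ for $j<i$, each sequence gives at most $b_{i-1}^{11\cdot16}$ paths. The ball therefore has at most $b_{i-1}^{192}\le b_i$ points.

**(P2)** *With probability $1-o(1)$, a given gadget defines a genuine query in $\ell_\infty^N$, and every correct answer $y$ satisfies $\rho(X,y)<4r$.*

Fix $\rho$ satisfying the ball bound. Call the gadget *good* if:

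1. $\rho(J,W)\ge4r$.
2. No other level-$i$ gadget has distinct points $z_1,z_2$ in its set $E'$ with $\rho(E,z_1)<2r$ and $\rho(W,z_2)<2r$.

Condition 1 fails with probability at most $b^4\cdot b|W|/|B|=b^{-12}$.

For condition 2, there are at most $b^2N$ other gadgets, each with at most $4b^8$ ordered pairs among its blockers and secret. The first member of a pair is uniform in $D$, and at most $2b^5$ values qualify as $z_1$. Given the first, the second takes any value with probability at most $2/|B|$, and at most $b|W|$ values qualify as $z_2$. The failure probability is at most
$$b^2N\cdot4b^8\cdot\frac{2b^5}N\cdot\frac{2b}{b^{17}}=\frac{16}b.$$

For a good gadget, we claim that $f=d(q,\cdot)$ satisfies
$$|f(x)-f(y)|\le d(x,y)\le f(x)+f(y).\tag{2}$$
The map $y\mapsto d(y,\cdot)$, $q\mapsto f$ then realizes these distances in $\ell_\infty^N$. In (b), (2) is immediate and $X$ is the only correct answer. Consider (a).

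For the left inequality, $\Phi$ is $1$-Lipschitz for $d$. The function $g$ takes values in $[r,5r]$, is $1$-Lipschitz for $\rho$, and is constant on $E$. Suppose $g(z_2)-g(z_1)>2r$ for two points of another set $E'$. Then $g(z_1)<3r<g(z_2)$, so $\rho(E,z_1)<2r$ and $\rho(W,z_2)<2r$, contrary to condition 2. Hence $g$ is $1$-Lipschitz for $\delta_i$.

For the right inequality, we bound each $\delta_j(x,y)$.

- If $j<i$, it is at most $4r_j\le2r\le g(x)+g(y)$.
- If $j>i$, it is at most $\Phi(x)+\Phi(y)$.
- If $j=i$, we may assume $g(x)+g(y)<4r$. Both values are then below $3r$, so both equal $r+\rho(E,\cdot)$. A path through the clique on $E$ has length at most their sum.

Finally, $f(X)=r$ by (1). A correct answer $y\in W$ has $g(y)<5r$, so $\rho(E,y)<4r$. Condition 1 then gives $\rho(X,y)<4r$.

**(P3)** *Fix a level-$i$ gadget, with any other level-$i$ secrets possibly erased. Let $d^-\ge d$ denote the distances after erasing its secret $X$. Let $w$ be its query $q$, or a data point with $\rho(w,X)\ge4r$. Then there is $\tau\in[0,\infty]$ such that, for all $y$:*

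- *$d^-(w,y)\le\tau+\rho(J,y)$;*
- *if $d(w,y)<d^-(w,y)$, then $\rho(X,y)<4r$ and $d(w,y)\ge\tau+\rho(X,y)$.*

In (b), take $\tau=1$ for $q$ and $\tau=\infty$ otherwise.

In (a), take $\tau=r$ for $q$. The first claim follows from (1). For the second, $g(y)$ must have changed, which forces $g(y)=r+\rho(X,y)<5r$.

For a data point $w$, take $\tau=\rho(w,J)+2r$. The first claim holds for each $\delta_j$: by truncation if $j<i$, and by the clique edges on $J$ if $j\ge i$. For the second, only $\delta_i$ can change. If it does, a shortest path of length below $4r$ uses a level-$i$ edge between $J$ and $X$, and no other level-$i$ edge. Since $\rho(w,X)\ge4r$, the path crosses this edge toward $X$. Its length is therefore at least $\tau+\rho(X,y)$.

**(P4)** *For any probe on the query of a level-$i$ gadget, there are at most $K$ other level-$i$ secrets with the following property. Erasing any level-$i$ secrets besides these and the gadget's own leaves the answer unchanged.*

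Distances from $q$ involve no other level-$i$ secret, and in (b) neither do distances within $D$. Consider a data source in (a). Erasures only increase distances, so it suffices to preserve the distances to the at most $K$ reported points. For each of them, either $\delta_i=4r$ already, or a shortest path uses at most one level-$i$ edge. Keep the secret of that edge's gadget.

#### Secrets must be exposed

Fix a level $i$. For $S\in\mathcal S$, let $\kappa_S(x)$ be the lexicographic minimum of $(\rho(x,y),y)$ over $y\in S$. Given a gadget, say that $S$ *sees* a decoy $x$ if $\rho(x,S)<4r$ and fewer than $Kb$ blockers $z$ have $\kappa_S(z)\le\kappa_S(x)$.

**Claim.** *Assume the ball bound of (P1). If $w$ is as in (P3) and $S$ does not see $X$, then erasing $X$ does not change the answer to the call $(w,S)$.*

*Proof.* Suppose some distance from $w$ to a point of $S$ changes. Then $\rho(X,S)<4r$ and $\tau<\infty$. So at least $Kb$ blockers have $\kappa_S(z)\le\kappa_S(X)$. Each is within $4r$ of its minimizer in $S$, so by (P1) there are at least $K$ distinct minimizers.

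Let $\kappa$ be $\kappa_S(X)$ with $\tau$ added to its first coordinate. By (P3), these minimizers $y$ have $(d^-(w,y),y)\le\kappa$. Every $y'\in S$ whose distance changes has
$$(d^-(w,y'),y')>(d(w,y'),y')\ge\kappa.$$
Thus $K$ unchanged points precede all changed points, both before and after the erasure. ∎

Put $\theta=1/(30K)$. Call $X$ *exposed* if it is seen by some $S\in\mathcal S$ that sees at least $\theta b^2$ of the gadget's decoys.

**Lemma A.1.** *The secret of a uniformly random level-$i$ gadget $u$ is exposed with probability at least $2/3-1/10-o(1)$.*

*Proof.* By (P2), with probability at least $2/3-o(1)$ the algorithm outputs $y$ with $\rho(X,y)<4r$.

Choose a uniform set $R$ of $bN$ level-$i$ gadgets, and choose $u$ uniformly from $R$. The *reduced run* erases the secrets of $R\setminus\{u\}$. The probes of the true run designate at most $K^2$ secrets through (P4). Given $u$, the true run is independent of $R$, so each of these lies in $R$ with probability at most $1/b$. The two runs therefore agree with probability $1-o(1)$.

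Let $\Omega$ consist of $R$, the scheme's coins, and all gadget data except the secrets of $R$. The reduced run and the event of exposure are determined by $(\Omega,u,Z,X)$. Since $H(Z)/|R|=O(L^3/b)=o(1)$, resampling lets us treat $X$ as a fresh uniform decoy.

Assume (P1), and consider the *baseline run*, which erases $X$ as well. It is determined by $(\Omega,u,Z)$. Mark a decoy if either of the following holds:

- Its $\rho$-distance to a data source, a distance-probe target or the output of this run is below $4r$.
- It is seen by a set that this run calls and that sees fewer than $\theta b^2$ decoys.

Since $b\le\theta b^2$, at most $(2K+1)\theta b^2\le b^2/10$ decoys are marked.

Suppose $X$ is neither marked nor exposed. By (P3), the Claim and induction over the probes, the reduced run equals the baseline run. Its output then has $\rho(X,y)\ge4r$. So success without exposure has probability at most $1/10+o(1)$. ∎

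#### Exposure requires heavy windows

Order each level-$i$ block $B$ by $\kappa_S$, breaking ties by name, and call its first $|B|/b^2$ points its *front*. Let $T_S^i$ consist of all front points $x$ with $\rho(x,S)<4r$. A level-$i$ window $W$ is *heavy* for $S$ if $|T_S^i\cap W|\ge\theta|W|/6$. Let $U_S^i$ be the union of the heavy windows, and put $H_S^i=T_S^i\cap U_S^i$.

**Lemma A.2.** *For every level $i$, $\ \mathbb E\,\big|\bigcup_{S\in\mathcal S}H_S^i\big|\ge N/2$.*

*Proof.* The sets $H_S^i$ depend only on $\rho$ and $Z$. Exposure depends only on these and the gadget. The $b^2N$ level-$i$ gadgets are independent of each other and of $\rho$. Resampling with $\Omega=\rho$ therefore shows that Lemma A.1 also holds for an entirely fresh gadget.

Fix $S$. The fresh gadget has $b^2$ blockers in the front of its block in expectation. By the Chernoff bound for sampling without replacement, it has at least $b^2/2\ge Kb$ of them, except with probability $e^{-b^2/8}$. In that case every decoy seen by $S$ lies in $T_S^i$.

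If $W$ is not heavy, then $m=\lceil\theta b^2\rceil$ or more decoys lie in $T_S^i$ with probability at most $\binom{b^2}{m}(\theta/6)^m\le2^{-\theta b^2}$.

Take a union bound over the at most $NL^2$ sets. Outside an event of probability $o(1)$, an exposed secret lies in $\bigcup_SH_S^i$. The fresh secret is uniform in $D$, and $2/3-1/10>1/2$. ∎

#### One point cannot serve many windows

**Lemma A.3.** *With probability $1-o(1)$, every $S\in\mathcal S$ satisfies $\sum_i|H_S^i|\le2|S|$.*

*Proof.* We first prove a mixing property. Let $U,U'$ be unions of level-$i$ windows, and let $p$ be the largest fraction of a level-$i$ block occupied by $U'$. With probability $1-o(1)$, for all $i$, $U$ and $U'$,
$$\#\{(x,x')\in U\times U':x\ne x',\ \rho_i(x,x')\le8r_i\}\le2pb_i|U|+N^{2/3}.\tag{3}$$

The law of $\rho_i$ is invariant under permutations within level-$i$ blocks. So fix $\rho_i$ satisfying the ball bound, and apply a uniformly random such permutation. Given the image of $x$, the image of $x'\ne x$ lies in $U'$ with probability at most $2p$. The count in (3) thus has mean at most $2pb_i|U|$.

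A transposition changes the count by at most $4b_i$. Reveal the permutation one image at a time. Azuma's inequality bounds the failure probability by $\exp(-N^{1/3}/(32b_i^2))$. We have $b_i\le N^{1/170}$, and there are at most $t\cdot4^{N^{1/10}}$ choices of $(i,U,U')$. This proves (3).

Now assume (3), fix $S$, and drop it from the notation. By the definitions, $|U^i|\le6|H^i|/\theta$. Also, $U^i$ occupies at most a fraction $p_i=6/(\theta b_i^2)$ of each level-$i$ block.

Assign to each pair $(j,x)$ with $x\in H^j$ a point $y\in S$ with $\rho_j(x,y)<4r_j$. Discard $(j,x)$ if a different pair $(i,x')$ with $i\ge j$ is assigned the same point. The surviving pairs have distinct assigned points, so there are at most $|S|$ of them.

If $(i,x')$ causes $(j,x)$ to be discarded, then $(x,x')\in U^j\times U^i$ and $\rho_i(x,x')\le8r_i$. The cases $x\ne x'$ are counted by (3), since $U^j$ is a union of level-$i$ windows. If $x=x'$, then $i>j$, so $U^j$ is a union of level-$i$ blocks and $|U^j\cap U^i|\le p_i|U^j|$. The number of pairs discarded at level $j$ is therefore at most
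$$\sum_{i\ge j}\big(3p_ib_i|U^j|+N^{2/3}\big)\le\frac{108\,t}{\theta^2b_1}|H^j|+tN^{2/3}.$$
The coefficient of $|H^j|$ is $O(1/K)$. If $H^j$ is nonempty, then $|H^j|\ge\theta N^{0.9}/6\ge N^{0.8}$. So at most half of the pairs at each level are discarded. ∎

#### Completing the proof

The quantity $\sum_i|\bigcup_SH_S^i|$ is at most $tN$, and by Lemma A.2 its mean is at least $tN/2$. Hence it is at least $tN/3$ in some outcome that satisfies Lemma A.3. In that outcome, every set with a heavy window has $|S|\ge N^{0.8}/2\ge\sqrt N$. Therefore
$$\sum_{S\in\mathcal S}|S|\log(2|S|)\ \ge\ \frac L2\cdot\frac12\sum_{S}\sum_i|H_S^i|\ \ge\ \frac{tNL}{12}.\qquad∎$$

### A.5 Proof of Corollary 5.5

The lower bounds are Theorem 5.4. For $C<3$, the $\beta$-WST with $\beta=\lceil\sqrt K\rceil$ is exact, makes $O(\beta\log_\beta N)\le K$ probes and has overhead $O(\log_KN)$. For $C>3$, apply Theorem 5.3 with $c=\mu=1$, $\beta=\lceil K^{1/8}\rceil$ and $\varepsilon$ satisfying $3(1+\varepsilon)^3\le C$. It makes $O(K^{1/8+6/7})\le K$ probes and has overhead $O(\log\log_KN)$. ∎
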